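# Tight Statistical-Query Bounds for Learning the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Hierarchy Model generates a string from its label through $L$ levels of random production rules, with $v$ symbols and $m$ rules per symbol. Deep networks are observed to learn it from about $vm^L$ examples, whereas exhaustive search needs a number of examples that is only linear in $L$. We show that the exponential cost is forced on every efficient statistical-query learner in the saturated model, where all strings are grammatical. At any fixed depth and with polynomially many queries, the required sample parameter is $vm^L$ up to polylogarithmic factors. We also determine the trade-off with computation at large depth. With enough queries to enumerate a fraction $\alpha$ of the levels, the required parameter is $m^{(1-\alpha+o(1))L}$. Both bounds are attained by layerwise clustering, preceded in the second case by exhaustive search. Finally, we prove a lower bound with the same exponential rate for low-degree tests.

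## 1 Introduction

The Random Hierarchy Model (RHM) of Cagnetta et al. [4] is a standard test case for theories of deep learning. Its central empirical finding is a law for the sample complexity. With $v$ classes, $L$ levels and $m$ rules per symbol, deep networks start to generalize at about $vm^L$ examples. Yet the rules have a description of length linear in $L$, so a learner with unlimited time needs exponentially fewer examples. Does the law reflect a weakness of the networks, or a computational obstacle in the task?

Three kinds of results bear on this question. The first kind analyzes particular algorithms and gives upper bounds. The second shows that restricted predictors cannot express the label, even when the model is known. The third proves hardness of learning for other hierarchical classes. To our knowledge, none of them gives a computational lower bound for learning the RHM that holds for arbitrary predictors.

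We answer the question in the statistical-query (SQ) model, which includes gradient methods of limited precision on any architecture. We treat the *saturated* RHM, in which every patch of $s$ symbols is produced by some rule, so that $m=v^{s-1}$. The input is then uniformly distributed, and everything must be learned from the labels.

We obtain three results. First, the empirical law is the SQ complexity of the problem at fixed depth, including its prefactor $v$, up to polylogarithmic factors. Second, the barrier withstands very large amounts of computation. One level has about $\exp(v^s\ln v)$ possible rule sets, and with $\exp(v^{s-\epsilon})$ queries a learner saves the cost of only boundedly many levels. Beyond that point, the best strategy to leading order is to enumerate the lowest levels and cluster the others. Third, the exponential rate also holds for tests built from arbitrary functions of up to $v^{s-\epsilon}/L$ examples at a time.

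These lower bounds are unconditional, but they concern the stated classes of algorithms. The distinction matters for the prefactor: we show that an algorithm with access to individual examples can gain a factor of about $\sqrt v$.

## 2 Related Work

We discuss the three kinds of results in turn, and then the origins of our tools.

Mossel [18] proposed generative models on trees as a setting for studying depth. Malach and Shalev-Shwartz [16] learn such a model one level at a time, using the fact that patches with the same latent parent have the same correlation with the label. Our upper bound uses their clustering principle. Cagnetta et al. [4] introduced the RHM and explained their law heuristically, as the sample size at which these correlations exceed the sampling noise. The closest work to ours is that of Ren, Dandi, Krzakala and Lee [19], who prove that layerwise gradient descent learns non-degenerate RHMs from $O(m^{(1+o(1))L})$ examples. We prove the matching lower bound in the saturated case. When $m<v^{s-1}$, the input symbols are correlated with each other, and such correlations can remove the exponential dependence on depth [13]. This is the reason for our restriction to the saturated model.

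Lower bounds for inferring the root of a known tree model have been proved for circuits [17] and for polynomials in the leaves [10, 12]. Ren, Wang and Lee [20] separate constant depth from logarithmic depth for networks with controlled weights. These bounds restrict the predictor. Our learner may output any function and may query any function of a whole example.

Li and Mossel [14] show that the noise stability of hierarchical functions decays exponentially with depth, and deduce SQ lower bounds for agnostic learning. Giapitzakis et al. [8] prove SQ hardness for semiautomata. Our argument also follows a correlation through a composition. It does so for two different grammars, with an essentially sharp decay rate and an essentially sharp large-deviation exponent.

The passage from pairwise correlations to SQ lower bounds is standard [1, 6], as is the second-moment formula for low-degree tests [2]. Our regularity condition is a bound on the second eigenvalue of a hypergraph in the sense of Friedman and Wigderson [7].

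## 3 Generative Model

### 3.1 Formal Description

Fix $s\ge2$ and let $m=v^{s-1}$. A *patch* is an element of $[v]^s$. A *table* is a map $g:[v]^s\to[v]$ that takes each value exactly $m$ times. A *grammar* is a sequence of tables $F=(g_1,\dots,g_L)$. In the RHM, the tables are independent and uniformly random.

To generate an example, draw a uniform label $y\in[v]$ and put $x^{(L)}=y$. For $\ell=L,\dots,1$, obtain $x^{(\ell-1)}$ by replacing each symbol $a$ of $x^{(\ell)}$ with an independent uniform patch from $g_\ell^{-1}(a)$. The same table is used at all positions of a level. The example is $(x,y)$, where $x=x^{(0)}\in[v]^{s^L}$.

Each $x^{(\ell)}$ is uniformly distributed, and it is obtained from $x^{(\ell-1)}$ by applying $g_\ell$ to consecutive patches. We therefore write $y=F(x)$. Let $\mathcal D_F$ be the law of an example, and let $\mathcal D_0$ be the uniform law on pairs $(x,y)$.

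Put $\Gamma=v^s\ln v$. By Stirling's bounds, the number of tables lies between $e^\Gamma(e\sqrt m)^{-v}$ and $e^\Gamma$. In particular, choosing any consistent grammar achieves accuracy $0.99$ from $O(L\Gamma)$ examples, with high probability.

### 3.2 Statistical Queries

A query is a function $\phi(x,y)\in[0,1]$. If $\mu=\mathbb E_{\mathcal D_F}\phi$, the oracle $\mathrm{VSTAT}(N)$ of [6], with $N\ge1$, may return any number within
$$\max\left\{1/N,\ \sqrt{\mu(1-\mu)/N}\right\}$$
of $\mu$. This is the precision provided by $N$ examples. The number $q\ge1$ of adaptive queries measures computation.

For example, consider a method that reads bounded gradient coordinates up to adversarial error $N^{-1/2}$. It is an SQ algorithm, and $q$ is the number of parameters times the number of steps.

## 4 Algorithm

The *signature* $\sigma_{\ell,c}\in\mathbb R^v$ is the law of the label given that the first symbol of $x^{(\ell)}$ is $c$. For every patch $p$,
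$$\Pr\big[\text{the first patch of }x^{(\ell-1)}\text{ is }p,\ y=a\big]=v^{-s}\sigma_{\ell,g_\ell(p)}(a).\tag{1}$$
Patches with the same parent thus have the same statistics, and can be clustered as in [16, 4, 19]. The signal is weakest at the lowest levels, so we let the algorithm guess $h$ of them.

**Algorithm 1: Enumerate and Cluster.** The input is an integer $0\le h\le L-2$. Put $\delta=(1024m)^{-(L-h-1)/2}$. For every choice of tables $\hat g_1,\dots,\hat g_h$, do the following.

1. For $\ell=h+1,\dots,L$:
   - Decode $x^{(\ell-1)}$ using $\hat g_1,\dots,\hat g_{\ell-1}$, and query all the probabilities in (1). Multiply the answers by $v^s$ to obtain a vector $\hat\sigma_p$ for each patch $p$.
   - If $\ell<L$, join $p$ and $p'$ whenever $\|\hat\sigma_p-\hat\sigma_{p'}\|_2\le\delta/2$. Let $\hat g_\ell$ number the connected components. Abandon the guess if $\hat g_\ell$ is not a table.
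   - If $\ell=L$, put $\hat g_L(p)=\arg\max_a\hat\sigma_p(a)$.
2. Query the accuracy of the resulting classifier.

Return the classifier with the highest reported accuracy.

## 5 Theoretical Analysis

We first state the guarantee for Algorithm 1. We then give a lower bound for few queries, which identifies the prefactor, and a lower bound for exponentially many queries, which identifies the trade-off. Complete proofs are in the appendices.

### 5.1 Assumptions and Notation

Throughout, $s$ is fixed, $v\to\infty$, and $2\le L\le v$. All estimates are uniform in $L$ and $h$, and constants may depend on $s$. We put
$$K=(\ln v)^{s+3},\qquad \kappa=s2^{s-1}K^2 .$$
We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure, and $\|\cdot\|_*$ for the nuclear norm.

An algorithm using $\mathrm{VSTAT}(N)$ *fails* if, for some valid oracle, its output has accuracy at most $1/v+N^{-1/2}$ with probability $1-o(1)$. The probability is over the grammar and the algorithm's coins.

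### 5.2 The Upper Bound

**Theorem 1.** *With probability $1-o(1)$ over $F$, Algorithm 1 achieves accuracy at least $1-2N^{-1/2}$ using at most $e^{h\Gamma}(Lv^{s+1}+1)$ queries to $\mathrm{VSTAT}(N)$, where*
$$N=v(1024m)^{L-h}.$$
*Given individual examples instead, the classifier $F$ can be recovered exactly with probability $1-o(1)$ from $O\big(\sqrt v\,(1024m)^L(\ln v)^{s+4}\big)$ examples, in time polynomial in that number.*

### 5.3 Few Queries

**Theorem 2.** *There is a constant $C$ such that every algorithm making $q$ queries to $\mathrm{VSTAT}(N)$ fails if*
$$N\le\frac{v\,m^L}{(C\ln(qv))^{2L+2s}}.$$

The proof follows a fixed query up the tree. Each level reduces its variance by a factor of about $m$, even though one table is shared by all positions. The last table contributes the additional factor $v$.

This argument gives nothing once $\ln q$ reaches $\sqrt m$, so larger budgets need a different one.

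### 5.4 Exponentially Many Queries

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that an algorithm making $q$ queries to $\mathrm{VSTAT}(N)$ fails in each of the following cases.*

*(a) $q\le\exp(v^{s-\epsilon})$ and $N\le(m/\kappa)^{L-C_\epsilon}$.*

*(b) For some integer $h\ge1$, $\ q\le\exp((1-\epsilon)h\Gamma)$ and $N\le(m/\kappa)^{L-h-\log_s\ln v-C_\epsilon}$.*

Let $N^*(q)$ be the least integer $N$ for which some $q$-query algorithm reaches accuracy $0.9$ with probability at least $1/2$, against every valid oracle.

**Corollary 1.** *Let $q\ge Lv^{s+1}+1$, and fix $\epsilon,\alpha\in(0,1)$.*

1. *If $L$ is fixed and $q\le v^{O(1)}$, then $N^*(q)=vm^L$ up to a factor $(\ln v)^{O(1)}$.*
2. *If $L\to\infty$ and $q\le\exp(v^{s-\epsilon})$, then $N^*(q)=m^{(1+o(1))L}$. This covers every $q$ polynomial in $m^L$.*
3. *If $L/\ln\ln v\to\infty$ and $q=\lfloor e^{\alpha L\Gamma}\rfloor$, then $N^*(q)=m^{(1-\alpha+o(1))L}$.*

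Theorem 3 rests on a tail bound for the correlation of two grammars,
$$\rho(F,G)=v\Pr_x[F(x)=G(x)]-1 .$$
For a table $g$, let $g_*$ be the linear map $(g_*u)(a)=\sum_{p:g(p)=a}u(p)$. Let $Q=I-\mathbf 1\mathbf 1^\top/v$. We call $g$ *regular* if
$$\|Qg_*(u_1\otimes\dots\otimes u_s)\|_2\le K\prod_{i=1}^s\|u_i\|_2\qquad\text{for all }u_1,\dots,u_s\in\mathbb R^v.\tag{2}$$
A grammar is regular if all its tables are. By Lemma 6 below, a random grammar is regular with probability $1-v^{-\omega(1)}$.

**Lemma 1.** *Fix $\epsilon\in(0,1/10]$. Put $b=\lceil\log_{3/2}(3/\epsilon)\rceil$ and $j=\lceil\log_s(\epsilon^{-1}\ln v)\rceil$. Let $F$ be any regular grammar, and let $G$ be a uniformly random regular grammar. For large $v$:*

*(a) If $L\ge1+b$, then*
$$\Pr\left[|\rho(F,G)|>(\kappa/m)^{L-1-b}\right]\le\exp(-3v^{s-\epsilon}).$$

*(b) If $h\ge1$ and $L\ge h+j+b$, then*
$$\Pr\left[|\rho(F,G)|>(\kappa/m)^{L-h-j-b}\right]\le\exp(-(1-4\epsilon)h\Gamma).$$

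To see the mechanism, run both grammars on the same input and consider the joint law of the two symbols they compute at a node. This $v\times v$ matrix obeys a closed recursion. For it to stay concentrated on few entries, $G$ must nearly reproduce the current table of $F$, which has probability about $e^{-\Gamma}$ per level. If concentration is lost even once, regularity forces the centered matrix to contract in nuclear norm. No choice of the later regular tables can restore it.

### 5.5 Tests That Combine Examples

A statistical query looks at one example at a time. Lemma 1 also controls statistics that compare many examples. Say that a statistic has *order* $D$ if it is a sum of functions, each depending arbitrarily on at most $D$ examples. Every polynomial of degree $D$ in the data has order $D$.

Let $\mathbb P$ be the law of $N$ examples from a random regular grammar. It is within $v^{-\omega(1)}$ in total variation of the corresponding law for the RHM. Let $\mathbb P_0=\mathcal D_0^{\otimes N}$, under which the labels are pure noise.

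**Theorem 4.** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property. If $N\le(m/\kappa)^{L-C_\epsilon}$ and $D\le v^{s-\epsilon}/L$, then, uniformly over statistics $\Phi$ of order $D$,*
$$|\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb P_0}\Phi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}\Phi}.$$

## Appendix A. Standard Tools

A uniform table can be written as $g=g_0\circ\pi$, where $g_0$ is a fixed table and $\pi$ is a uniform permutation of the patches. We use four facts.

**(T1)** Any $t\le v^s/2$ distinct patches receive prescribed values with probability at most $(2/v)^t$. Indeed, each successive conditional probability is at most $m/(v^s-t)$.

**(T2)** The expectation of a continuous convex function of a sum sampled without replacement is at most its expectation under sampling with replacement [9, Theorem 4]. In particular, a hypergeometric variable $X$ with mean $\mu$ satisfies $\Pr[|X-\mu|\ge r]\le2\exp(-r^2/(2\mu+r))$.

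**(T3)** The coordinates of a uniformly permuted real vector are negatively associated. So are functions of disjoint sets of these coordinates, provided all are increasing or all are decreasing [11]. Chernoff bounds hold for negatively associated indicators [5].

**(T4)** Let $A_{p,p'}\in\mathbb R^d$ be indexed by pairs of patches, with
$$\sum_{p,p'}A_{p,p'}=0,\qquad \max_{p,p'}\|A_{p,p'}\|_2\le B,\qquad v^{-s}\sum_{p,p'}\|A_{p,p'}\|_2^2\le B^2.$$
For an absolute constant $C_0\ge1$ and every $k\ge1$,
$$\Pr\Big[\Big\|\sum_pA_{p,\pi(p)}\Big\|_2>C_0kB\Big]\le(d+1)e^{-k}.$$
This follows from Bernstein's inequality for combinatorial matrix sums [15, Corollary 10.3], applied to Hermitian dilations.

Call a query $\phi$ *informative* for $F$ if $\mathbb E_{\mathcal D_0}\phi$ is not a valid answer of $\mathrm{VSTAT}(N)$ under $\mathcal D_F$. The next lemma is the usual reduction [6].

**Lemma 2.** *(a) An informative query satisfies*
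$$(\mathbb E_{\mathcal D_F}\phi-\mathbb E_{\mathcal D_0}\phi)^2>\operatorname{Var}_{\mathcal D_0}(\phi)/(2N).$$

*(b) Suppose that, under some law of $F$, every fixed query is informative with probability at most $\eta$. Then there is a valid oracle against which any $q$-query algorithm has accuracy at most $1/v+N^{-1/2}$, except with probability $(q+1)\eta$.*

**Proof.** (a) Let $\mu$ and $\mu_0$ be the two means, and let $d=|\mu-\mu_0|$. We have $d>1/N$ and $Nd^2>\mu(1-\mu)$. Therefore
$$\operatorname{Var}_{\mathcal D_0}\phi\le\mu_0(1-\mu_0)\le\mu(1-\mu)+d<2Nd^2.$$

(b) The oracle returns $\mu_0$ whenever this is valid, and $\mu$ otherwise. Fix the algorithm's coins and simulate it with the answers $\mu_0$. This gives at most $q$ queries and a classifier $\hat F$, none of which depend on $F$. Append the query $\mathbf 1[\hat F(x)=y]$, whose mean under $\mathcal D_0$ is $1/v$. If none of these queries is informative, the real run equals the simulated one, and the accuracy of $\hat F$ is within $N^{-1/2}$ of $1/v$. ∎

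## Appendix B. Proof of Theorem 1

For a table $g$, define $(M_gu)(a)=m^{-1}\sum_{p:g(p)=a}u(p(1))$, where $p(1)$ is the first symbol of $p$. This map preserves the sum of the coordinates. Since siblings are independent and uniform,
$$\sigma_{\ell,c}=M_{g_L}\cdots M_{g_{\ell+1}}e_c .$$

**Lemma 3.** *For fixed $u\perp\mathbf 1$ and a uniform table $g$, we have $\|M_gu\|_2^2\ge\|u\|_2^2/(1024m)$, except with probability $e^{-v/1024}$.*

**Proof.** Assume $\|u\|_2=1$, and put $X_a=m(M_gu)(a)$. This is a sum of $m$ draws without replacement from a population of size $v^s$. The population has mean $0$, second moment $1/v$, and fourth moment at most $1/v$. Using (T2) and $m\ge v$,
$$\mathbb EX_a^2=\frac mv\cdot\frac{v^s-m}{v^s-1}\ge\frac m{2v},\qquad \mathbb EX_a^4\le\frac mv+3\Big(\frac mv\Big)^2\le4\Big(\frac mv\Big)^2.$$
The Paley–Zygmund inequality gives $\Pr[X_a^2\ge m/(4v)]\ge1/64$. Hence, for a sign $\xi$ that does not depend on $a$, each event $\xi X_a\ge\sqrt{m/(4v)}$ has probability at least $1/128$.

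By (T3), at least $v/256$ of these events occur, except with probability $e^{-v/1024}$. In that case $\sum_aX_a^2\ge m/1024$. ∎

**Proof of Theorem 1.** Apply Lemma 3 successively, starting from each vector $e_c-e_{c'}$ at each level. At every step the next table is independent of the current vector. With probability at least $1-L^2v^2e^{-v/1024}$,
$$\|\sigma_{\ell,c}-\sigma_{\ell,c'}\|_2\ge\delta\qquad\text{for all }\ell>h\text{ and }c\ne c'.$$

Consider the correct guess of the lowest $h$ tables. Suppose inductively that level $\ell-1$ is decoded correctly, up to a renaming of symbols. We have $N=1024v^s\delta^{-2}$, and $N\ge v^{s+1}$ because $L-h\ge2$. By (1),
$$\|\hat\sigma_p-\sigma_{\ell,g_\ell(p)}\|_2^2\le v^{2s}\Big(\frac v{N^2}+\frac{v^{-s}}N\Big)\le\frac{2v^s}N<\frac{\delta^2}{16}.$$
Thus two patches are joined exactly when they have the same parent. At level $L$ the signatures are standard basis vectors, so the largest coordinate gives the correct label.

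This guess therefore yields accuracy $1$, which is reported as at least $1-1/N$. The returned classifier then has accuracy at least $1-2N^{-1/2}$. There are at most $e^{h\Gamma}$ guesses, each using at most $Lv^{s+1}+1$ queries.

For the second claim take $h=0$. By Lemma 6, we may assume that $g_L$ is regular. For $\ell<L$, (2) then gives
$$\|\sigma_{\ell,c}\|_2\le v^{-1/2}+K/\sqrt m\le2K/\sqrt v.$$
Given two distributions of Euclidean norm at most $B$, the polynomial-time tester of [3] distinguishes equality from Euclidean distance at least $\delta$, with probability $2/3$, using $O(B/\delta^2)$ samples from each.

Among the examples whose first patch at level $\ell-1$ is $p$, the labels are independent samples from $\sigma_{\ell,g_\ell(p)}$. Replace each distance comparison by a majority vote of $O(\ln v)$ runs of the tester. All of the at most $Lv^{2s}$ comparisons are then correct with probability $1-o(1)$. The top table is read directly from the labels.

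This uses $n_0=\Theta(K\ln v/(\sqrt v\,\delta^2))$ examples per patch. By a Chernoff bound, $2v^sn_0$ examples supply this many for every patch at every level, with probability $1-o(1)$. This is the claimed sample size. ∎

## Appendix C. Proof of Theorem 2

For a function $\chi$ of $r$ patches, let $T_g\chi(a_1,\dots,a_r)$ be its average over $g^{-1}(a_1)\times\dots\times g^{-1}(a_r)$. Thus $T_g=A^{\otimes r}$, where $A$ averages a function of one patch over each fiber of $g$. The operator $A$ is an $L^2$ contraction and preserves means.

The first lemma bounds the effect of one level, with no dependence on the number of positions that share the table.

**Lemma 4.** *For fixed $\chi$ of mean zero and $k\ge1$,*
$$\|T_g\chi\|^2\le\frac{(C_0k)^2}{m}\|\chi\|^2,$$
*except with probability $v^s(v+1)e^{-k}$.*

**Proof.** First let $\psi$ be a function of one patch, with mean zero and $\|\psi\|=1$. Apply (T4) to $A_{p,p'}=\psi(p)e_{g_0(p')}$, with $B=v^{s/2}$. Except with probability $(v+1)e^{-k}$,
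$$\|A\psi\|^2=\frac1{vm^2}\Big\|\sum_p\psi(p)e_{g(p)}\Big\|_2^2\le\frac{(C_0k)^2}m.\tag{3}$$

In general, write $\chi=\sum_{i=1}^r\chi_i$, where
$$\chi_i=\mathbb E[\chi\mid p_1,\dots,p_i]-\mathbb E[\chi\mid p_1,\dots,p_{i-1}].$$
The function $T_g\chi_i$ depends only on its first $i$ arguments and has mean zero in the $i$-th. These functions are therefore orthogonal. Let $A^{(i)}$ apply $A$ to the $i$-th argument only. Since the other factors of $T_g$ are contractions,
$$\|T_g\chi\|^2\le\sum_i\|A^{(i)}\chi_i\|^2=\operatorname{tr}(A\Sigma A^*).$$
Here $\Sigma=\sum_i\mathbb E[\psi_i\otimes\psi_i]$, where $\psi_i$ is $\chi_i$ viewed as a function of its $i$-th argument, and the expectation is over the other arguments.

The operator $\Sigma$ does not depend on $g$. It is positive semidefinite, has trace $\|\chi\|^2$, and its range consists of functions of mean zero. Apply (3) to an orthonormal eigenbasis of this range, which has at most $v^s$ elements. ∎

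To obtain the prefactor $v$, we also need a pointwise bound just below the root.

**Lemma 5.** *Fix a function $\chi$ of $s$ patches, a point $a\in[v]^s$, and an integer $k\ge1$ with $sk\le v^s/2$. Then*
$$|T_g\chi(a)|\le e(2sk)^s\|\chi\|,$$
*except with probability $e^{-k}$.*

**Proof.** We have
$$|T_g\chi(a)|\le m^{-s}\sum_{p_1,\dots,p_s}|\chi(p_1,\dots,p_s)|\prod_i\mathbf 1[g(p_i)=a_i].$$
Expand the $k$-th power as a sum over $sk$ patches, and group the terms by the pattern of equalities among these patches. There are at most $(sk)^{sk}$ patterns.

Consider a pattern with $t$ distinct patches. By (T1), each product of indicators has expectation at most $(2/v)^t$. The pattern has at most $v^{st}$ terms. By Cauchy–Schwarz, the sum of their products of $|\chi|$ values is at most
$$v^{st/2}\Big(\sum\chi^2\Big)^{k/2}=v^{st/2}v^{s^2k/2}\|\chi\|^k.$$
The pattern therefore contributes at most
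$$m^{-sk}(2/v)^tv^{st/2}v^{s^2k/2}\|\chi\|^k=2^tv^{(s/2-1)(t-sk)}\|\chi\|^k\le2^{sk}\|\chi\|^k,$$
since $s\ge2$ and $t\le sk$. Hence $\mathbb E|T_g\chi(a)|^k\le(2sk)^{sk}\|\chi\|^k$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Put $k=\lceil\ln((q+1)v^{s+4})\rceil$ and $\lambda=(C_0k)^2/m$. If $C$ is large enough, the hypothesis and $N\ge1$ imply $k\le\sqrt m$. Thus Lemma 5 applies for large $v$.

Fix a query $\phi$, and let $V=\operatorname{Var}_{\mathcal D_0}\phi$. Define
$$\phi_0(x,y)=\phi(x,y)-\mathbb E_{x'}\phi(x',y),\qquad \phi_\ell(\cdot,y)=T_{g_\ell}\phi_{\ell-1}(\cdot,y).$$
Every $\phi_\ell(\cdot,y)$ has mean zero. Also $\|\phi_0\|^2\le V$, so $\|\phi_0(\cdot,y)\|^2\le vV$ for each $y$. Since the label is uniform under both laws,
$$Z:=\mathbb E_{\mathcal D_F}\phi-\mathbb E_{\mathcal D_0}\phi=v^{-s}\sum_p\phi_{L-1}(p,g_L(p)).$$

Reveal the tables from the bottom up. Apply Lemma 4 for every $y$ and every $\ell<L$. Apply Lemma 5 to $\phi_{L-2}(\cdot,y)$, for every $y$ and every point. Outside the exceptional events,
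$$\|\phi_{L-1}\|^2\le\lambda^{L-1}V,\qquad \max_{p,y}\phi_{L-1}(p,y)^2\le e^2(2sk)^{2s}\lambda^{L-2}vV.$$

Now apply (T4) to $g_L$, with the scalars $A_{p,p'}=v^{-s}\phi_{L-1}(p,g_0(p'))$. They sum to zero. Using $v^s=vm$, we get
$$v^{-s}\sum_{p,p'}A_{p,p'}^2\le\frac{(C_0k)^{2L-2}V}{vm^L},\qquad \max_{p,p'}A_{p,p'}^2\le\frac{e^2(2sk)^{2s}(C_0k)^{2L-4}V}{vm^L}.$$
Thus, for a constant $C_1$ and all sufficiently large $C$,
$$Z^2\le\frac{(C_1k)^{2L+2s}V}{vm^L}\le\frac V{2N}.$$
The total probability of the exceptional events is at most
$$\big(Lv\cdot v^s(v+1)+v^{s+1}+2\big)e^{-k}\le\frac3{v(q+1)}.$$
Lemma 2 completes the proof. ∎

## Appendix D. Proof of Lemma 1

We begin by showing that almost all tables are regular.

**Lemma 6.** *A uniform table is regular with probability $1-v^{-\omega(1)}$.*

**Proof.** Put $t=\ln^2v$. For nonempty sets $U_0,\dots,U_s\subseteq[v]$, let
$$W=\prod_{i=0}^s|U_i|,\qquad w=\max_i|U_i|,\qquad X=\#\{p\in U_1\times\dots\times U_s:g(p)\in U_0\}.$$
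The variable $X$ is hypergeometric with mean $W/v$. We claim that, with probability $1-v^{-\omega(1)}$, all choices of sets satisfy
$$|X-W/v|\le t\sqrt W.\tag{4}$$

Suppose first that $w\le\sqrt W$. By (T2), the failure probability is at most
$$2\exp\big(-\min\{t^2v/4,\ t\sqrt W/2\}\big)\le2e^{-tw/2}.$$
There are at most $v^{(s+1)w}$ choices of sets with a given $w$. Summing over $w\ge1$ gives $v^{-\omega(1)}$.

For the other case, call a choice of sets a *line* if one set is $[v]$ and the others are singletons. There are $(s+1)v^s$ lines, and the count of each has mean $1$. By (T2), all these counts are at most $t$ with probability $1-v^{-\omega(1)}$. If $w>\sqrt W$, cover $U_0\times\dots\times U_s$ by $W/w$ lines in the direction of its largest set. Both $X$ and $W/v$ then lie in $[0,tW/w]$, which gives (4).

It remains to pass from sets to vectors. Let $u\ge0$ have sorted coordinates $u_{(1)}\ge\dots\ge u_{(v)}$, and put $u_{(v+1)}=0$. Then $u=\sum_i(u_{(i)}-u_{(i+1)})\mathbf 1_{V_i}$ for sets with $|V_i|=i$, and
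$$\sum_i(u_{(i)}-u_{(i+1)})\sqrt i=\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le\|u\|_2\sqrt{1+\ln v}.$$
Treat positive and negative parts separately. For large $v$, every unit vector is then a linear combination of vectors $\mathbf 1_U/\sqrt{|U|}$ whose coefficients have absolute sum at most $\ln v$.

By (4), the multilinear form $\langle u_0,Qg_*(u_1\otimes\dots\otimes u_s)\rangle$ has absolute value at most $t$ on such normalized indicators. It is therefore at most $t(\ln v)^{s+1}=K$ on unit vectors. ∎

Now let $F=(g_\ell)$ and $G=(g'_\ell)$ be two grammars, applied to the same uniform input. Let $P_\ell(a,c)$ be the probability that the first symbol at level $\ell$ is $a$ under $F$ and $c$ under $G$. The $s$ children of a node depend on disjoint parts of the input, so
$$P_0=I/v,\qquad P_\ell=(g_\ell)_*\,P_{\ell-1}^{\otimes s}\,(g'_\ell)_*^\top.\tag{5}$$
All row and column sums of $P_\ell$ equal $1/v$. Hence $P_\ell=J+\Delta_\ell$, where $J=\mathbf 1\mathbf 1^\top/v^2$ and $\Delta_\ell=QP_\ell Q$. Put $\nu_\ell=\|\Delta_\ell\|_*$. Then
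$$\|J\|_*=1/v,\qquad \nu_\ell\le\|P_\ell\|_*,\qquad |\rho(F,G)|=v|\operatorname{tr}\Delta_L|\le v\nu_L.$$

For regular tables $g,g'$ and arbitrary $v\times v$ matrices $X_1,\dots,X_s$,
$$\|Qg_*(X_1\otimes\dots\otimes X_s)(g'_*)^\top Q\|_*\le K^2\prod_i\|X_i\|_*.\tag{6}$$
To see this, expand each $X_i$ by its singular value decomposition, and apply (2) to both sides of every rank-one term.

Call an entry of $P_\ell$ *heavy* if it exceeds $v^{-1-\epsilon}$, and let $\theta_\ell$ be the sum of the heavy entries. If $R$ is the matrix of the remaining entries, then
$$\|R\|_*\le\sqrt v\,\|R\|_{\mathrm F}\le\sqrt v\sqrt{v^{-1-\epsilon}}=v^{-\epsilon/2}.\tag{7}$$
We will also use that the nuclear norm of a nonnegative matrix is at most the sum of its entries.

The next lemma is deterministic.

**Lemma 7.** *Let $F$ and $G$ be regular, and let $v$ be large.*

*(a) If $\nu_\ell\le v^{-\epsilon/3}$ and $\ell+b\le L$, then $|\rho(F,G)|\le(\kappa/m)^{L-\ell-b}$.*

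*(b) If $\theta_\ell\le1-\epsilon$ and $\ell+j\le L$, then $\nu_{\ell+j}\le v^{-\epsilon/3}$.*

**Proof.** (a) Expand $(J+\Delta_t)^{\otimes s}$ in (5). All fibers of a table have the same size, so the term $J^{\otimes s}$ is mapped to $J$, which $Q$ annihilates. Applying (6) to the other terms gives
$$\nu_{t+1}\le K^2\big((\nu_t+1/v)^s-v^{-s}\big)\le sK^2\nu_t(\nu_t+1/v)^{s-1}.\tag{8}$$
If $\nu_t\le v^{-\beta}$ with $\epsilon/3\le\beta\le1$, then $\nu_{t+1}\le\kappa v^{-2\beta}\le v^{-3\beta/2}$. Consequently $\nu_{\ell+b}\le1/v$.

From then on, (8) gives $\nu_{t+1}\le(\kappa/m)\nu_t$, where $\kappa<m$. Thus $v\nu_L\le(\kappa/m)^{L-\ell-b}$.

(b) Let $H_0$ be the heavy part of $P_\ell$, and define
$$H_{i+1}=(g_{\ell+i+1})_*H_i^{\otimes s}(g'_{\ell+i+1})_*^\top,\qquad R_i=P_{\ell+i}-H_i.$$
By induction, $0\le H_i\le P_{\ell+i}$ entrywise, and the entries of $H_i$ sum to $\theta_\ell^{s^i}$. By the choice of $j$,
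$$\|H_j\|_*\le(1-\epsilon)^{s^j}\le1/v.$$

For the remainder, use the identity
$$P_{\ell+i}^{\otimes s}-H_i^{\otimes s}=\sum_{r=1}^sH_i^{\otimes(r-1)}\otimes R_i\otimes P_{\ell+i}^{\otimes(s-r)}.$$
Every factor other than $R_i$ has nuclear norm at most $1$. So (6) gives $\|QR_{i+1}Q\|_*\le sK^2\|R_i\|_*$.

The row and column sums of $R_{i+1}$ lie in $[0,1/v]$. Therefore each of the two terms on the right of
$$R_{i+1}-QR_{i+1}Q=(I-Q)R_{i+1}+QR_{i+1}(I-Q)$$
has rank at most one and nuclear norm at most $1/v$. We obtain $\|R_{i+1}\|_*\le sK^2\|R_i\|_*+2/v$.

Together with (7), this gives $\|R_j\|_*\le(2sK^2)^jv^{-\epsilon/2}$. Since $(2sK^2)^j=\exp(O((\ln\ln v)^2))=v^{o(1)}$, we conclude that
$$\nu_{\ell+j}\le\|H_j\|_*+\|R_j\|_*\le v^{-\epsilon/3}.\qquad∎$$

It remains to bound the probability that the heavy entries retain their mass.

**Lemma 8.** *Fix $F$, and let $G$ be a uniformly random regular grammar. For large $v$:*

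*(a) $\Pr[\theta_1>v^{-\epsilon}]\le\exp(-3v^{s-\epsilon})$.*

*(b) For every $\ell\ge1$, $\ \Pr[\theta_\ell>1-\epsilon\mid g'_1,\dots,g'_{\ell-1}]\le\exp(-(1-4\epsilon)\Gamma)$.*

**Proof.** The tables of $G$ are independent and uniform among regular tables. By Lemma 6, at least half of all tables are regular.

Call $S\subseteq[v]^2$ *thin* if it has at most $v^\epsilon$ elements in every row. The set of heavy entries is thin, because each row sums to $1/v$. The number of thin sets is at most $\exp(2v^{1+\epsilon}\ln v)$.

(a) Fix a thin set $S$, and let $t=\lceil v^{s-\epsilon}\rceil$. If $P_1(S)>v^{-\epsilon}$, then at least $t$ patches satisfy $(g_1(p),g_1'(p))\in S$. For a uniform table $g_1'$, (T1) bounds the probability of this event by
$$\binom{v^s}t(2v^{\epsilon-1})^t\le(2e\,v^{2\epsilon-1})^t\le v^{-t/2}.$$
Conditioning on regularity costs a factor of at most $2$. Since $v^{1+\epsilon}=o(t)$, a union bound over $S$ gives $v^{-t/3}\le\exp(-3v^{s-\epsilon})$.

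(b) Fix $g_1',\dots,g_{\ell-1}'$ and a thin set $S$. Let $X$ be the first symbol at level $\ell$ under $F$. Let $Y$ be the first patch at level $\ell-1$ under $G$. The patch $Y$ is uniform, and the joint law of $(X,Y)$ does not depend on $g'_\ell$. Define
$$w(p,c)=\Pr[(X,c)\in S\mid Y=p].$$
Then
$$\sum_cw(p,c)\le v^\epsilon,\qquad P_\ell(S)=v^{-s}\sum_pw(p,g_\ell'(p)).$$
Each list $\Lambda(p)=\{c:w(p,c)\ge1/2\}$ therefore has at most $2v^\epsilon$ elements. If $P_\ell(S)>1-\epsilon$, Markov's inequality shows that $g_\ell'(p)\in\Lambda(p)$ for all but at most $2\epsilon v^s$ patches.

To specify such a table, choose the exceptional patches, their values, and the values of the other patches. The number of possibilities is at most
$$2^{v^s}\,v^{2\epsilon v^s}\,(2v^\epsilon)^{v^s}=\exp((3\epsilon+o(1))\Gamma).$$
There are $\exp(o(\Gamma))$ thin sets and $\exp((1-o(1))\Gamma)$ regular tables. The claim follows. ∎

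**Proof of Lemma 1.** (a) If $\theta_1\le v^{-\epsilon}$, then (7) gives $\nu_1\le v^{-\epsilon}+v^{-\epsilon/2}\le v^{-\epsilon/3}$. Apply Lemma 7(a) and Lemma 8(a).

(b) By Lemma 8(b), the probability that $\theta_\ell>1-\epsilon$ for all $1\le\ell\le h$ is at most $\exp(-(1-4\epsilon)h\Gamma)$. Otherwise $\theta_\ell\le1-\epsilon$ for some $\ell\le h$. Lemma 7(b), followed by Lemma 7(a), then gives
$$|\rho(F,G)|\le(\kappa/m)^{L-\ell-j-b}\le(\kappa/m)^{L-h-j-b}.\qquad∎$$

## Appendix E. Proofs of Theorems 3 and 4 and of Corollary 1

Let $f_F(x,y)=v\mathbf 1[F(x)=y]-1$, so that $1+f_F$ is the density of $\mathcal D_F$ with respect to $\mathcal D_0$. In $L^2(\mathcal D_0)$, the function $f_F$ has mean zero and $\langle f_F,f_G\rangle=\rho(F,G)$. Also $|\rho|\le v$.

Both theorems become stronger as $\epsilon$ decreases, so we assume $\epsilon\le1/10$. Their hypotheses imply
$$\ln(Nv)\le sL\ln v\le sv\ln v.\tag{9}$$

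**Proof of Theorem 3.** In case (a) use Lemma 1(a), and in case (b) use Lemma 1(b) with $\epsilon/5$. Take $C_\epsilon$ large enough. Since $N\ge1$, the depth requirement of the lemma holds. We obtain a number $\gamma$ with $N\gamma\le\kappa/m\le1/4$ such that
$$\Pr_G[|\rho(F,G)|>\gamma]\le e^{-\tau}\quad\text{for every regular }F.$$
Here $\tau=3v^{s-\epsilon}$ in case (a), and $\tau=(1-4\epsilon/5)h\Gamma$ in case (b).

Constant queries are never informative, so fix a query $\phi$ with variance $V>0$ under $\mathcal D_0$. Let $E$ be the set of regular grammars with $\langle f_F,\phi\rangle>\sqrt{V/(2N)}$. Suppose that $E$ is a fraction $\eta>0$ of all regular grammars, and let $\bar f$ be the average of $f_F$ over $E$. By Cauchy–Schwarz,
$$\frac1{2N}<\|\bar f\|^2=\mathbb E_{F,G\in E}\,\rho(F,G)\le\gamma+\frac{ve^{-\tau}}\eta.$$
Hence $\eta\le4Nve^{-\tau}$. The same bound holds for the opposite sign.

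By Lemma 2(a), a fixed query is informative for at most a fraction $8Nve^{-\tau}$ of the regular grammars. By (9), in both cases $(q+1)\cdot8Nve^{-\tau}=o(1)$. Lemma 2(b) and Lemma 6 finish the proof. ∎

**Proof of Theorem 4.** Denote the examples by $z_1,\dots,z_N$. The density of $\mathbb P$ with respect to $\mathbb P_0$ is
$$\mathbb E_F\prod_{i=1}^N(1+f_F(z_i))=\sum_{S\subseteq[N]}\mathbb E_F\prod_{i\in S}f_F(z_i).$$
The summands are orthogonal in $L^2(\mathbb P_0)$, and those with $|S|>D$ are orthogonal to $\Phi$. By Cauchy–Schwarz,
$$(\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb P_0}\Phi)^2\le\operatorname{Var}_{\mathbb P_0}(\Phi)\sum_{k=1}^D\binom Nk\mathbb E_{F,G}\,\rho(F,G)^k,$$
where $F$ and $G$ are independent regular grammars.

Apply Lemma 1(a) with $\epsilon/2$, and choose $C_\epsilon$ so that its threshold $\gamma$ satisfies $N\gamma\le\kappa/m$. Splitting according to whether $|\rho|\le\gamma$, the sum is at most
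$$\big(e^{N\gamma}-1\big)+D(Nv)^D\exp(-3v^{s-\epsilon/2}).$$
The first term tends to zero. So does the second, because (9) gives $D\ln(Nv)\le sv^{s-\epsilon}\ln v$. ∎

**Proof of Corollary 1.** For items 1 and 2, the upper bound is Theorem 1 with $h=0$. The lower bounds are Theorem 2 and Theorem 3(a), respectively. If $q=m^{O(L)}$, then $\ln q=O(v\ln v)\le v^{s-1/2}$, so item 2 applies.

For item 3, use Theorem 1 with $h=\lfloor\alpha L\rfloor-1$. This respects the query budget because $Lv^{s+1}+1\le e^\Gamma$, and it gives $N^*(q)\le m^{(1-\alpha+o(1))L}$.

Conversely, fix a small $\epsilon'>0$ and use Theorem 3(b) with $h=\lceil\alpha L/(1-\epsilon')\rceil$. Since $\kappa=m^{o(1)}$ and $\ln\ln v=o(L)$,
$$N^*(q)\ge m^{(1-\alpha/(1-\epsilon')-o(1))L}.$$
Letting $\epsilon'\to0$ completes the proof. ∎
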